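# Accelerated and Quadratic Convergence of Black-Box Variational Inference: How Fast Can the Landing Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the sticking-the-landing (STL) estimator, averaged over $O(d)$ sign flips of a sample, is the exact gradient of a strongly convex function. This leads to faster black-box variational inference on strongly log-concave, log-smooth targets with condition number $\kappa$. For a perfectly specified full-rank family with a smooth symmetric base distribution, we reduce the $O(d\kappa^2\log(1/\epsilon))$ complexity of Kim, Ma and Gardner to $O(d\log\log(1/\epsilon))$ gradient evaluations, after a burn-in that is linear in $d$ up to logarithms and contains no power of $\kappa$. Every algorithm needs $\Omega(d)$ evaluations. For misspecified families, we obtain a bound that scales as $\sqrt\kappa$ and measures misspecification by the second-order Fisher–Hyvärinen divergence. It requires neither a Gaussian family nor a Lipschitz Hessian.

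## 1 INTRODUCTION

Black-box variational inference (BBVI) fits a tractable distribution to a posterior using sampled gradients. Their noise normally limits convergence to a sublinear rate. The STL estimator of Roeder et al. (2017) is an exception, because its noise vanishes at the optimum when the posterior belongs to the variational family.

Kim, Ma and Gardner (2024), concurrently with Domke et al. (2023), turned this observation into a complexity bound. Their main theorem states that projected stochastic gradient descent (SGD) with STL reaches mean squared parameter error $\epsilon$ after

$$
O\!\left(\Big(d\kappa^2+\frac{d\sqrt{\mathrm D_{\mathrm F^4}}}{\mu^2\epsilon}\Big)\log\frac{\Delta^2}{\epsilon}\right) \tag{1}
$$

gradient evaluations. Here $\mu$ is the strong log-concavity constant, $\Delta$ is the initial distance, and $\mathrm D_{\mathrm F^4}$ is the fourth-order Fisher–Hyvärinen divergence at the optimum.

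Later improvements for full-rank families concern the Gaussian case. Park et al. (2026) obtain $d\sqrt\kappa\log(1/\epsilon)$ plus a term governed by the Lipschitz constant of the target's Hessian. Lai and Chen (2026) obtain affine-invariant linear rates using Hessian evaluations. This leaves two questions. Is linear convergence the limit of STL under perfect specification? And does a good variational fit alone permit acceleration?

We answer both with one observation. For triangular scale matrices, a suitable set of sign flips cancels every off-diagonal term of the STL control variate. The remainder is the gradient of a weighted log-barrier, to which deterministic convex optimization applies.

**Contributions.** Let $\nu=\mathrm D_{\mathrm F}/(\mu^2\epsilon)$, where $\mathrm D_{\mathrm F}\le\sqrt{\mathrm D_{\mathrm F^4}}$ is the second-order divergence. Appendix A lists the results, and Appendix B compares them with earlier work.

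- **STL can converge quadratically.** Under perfect specification, $O(d[\log d+\log(L\Delta^2)+\log\log(1/(\mu\epsilon))])$ evaluations suffice, where $L=\kappa\mu$ (Theorem 3, Corollary 2).
- **This is optimal up to logarithms.** Halving the initial error takes $\Omega(d)$ evaluations (Theorem 4).
- **Acceleration survives misspecification.** For symmetric unimodal sub-Gaussian bases, $\widetilde O(d(\sqrt\kappa+\sqrt{\kappa\nu}+\nu))$ evaluations suffice for every strongly log-concave, log-smooth target (Theorem 1).
- **Both terms of (1) improve for general bases.** A single-sample variant needs $O(d\kappa\log(1/\epsilon)+d\nu)$ evaluations, without symmetry or a finite kurtosis (Theorem 2).

## 2 PRELIMINARIES

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\odot$ is the entrywise product. For $u\in\mathbb R^d$, put $\bar u=(1,u)$, indexed by $0,\dots,d$. For positive weights $G_0,\dots,G_d$ and $X\in\mathbb R^{d\times(d+1)}$, put $\|X\|_G^2=\sum_{i,c}G_cX_{ic}^2$. Its dual norm is $\|\cdot\|_{G^{-1}}$. We write $\log_+=\max\{0,\log\}$. Inside $O(\cdot)$, $\log x$ means $\log(e+x)$. Constants in $O_\varphi(\cdot)$ may depend on the one-dimensional base distribution.

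### 2.1 Variational Inference

The target is $\pi\propto e^{-V}$. One *evaluation* returns $V(z)$ and $\nabla V(z)$ at one point.

**Assumption 1 (Target).** $V$ is $\mu$-strongly convex and $\nabla V$ is $L$-Lipschitz. We set $\kappa=L/\mu$.

### 2.2 Variational Family

We store the parameters as a matrix $\lambda=[m,C]$. Then $q_\lambda$ is the law of $\lambda\bar u=m+Cu$, where $u\sim\varphi$.

**Assumption 2 (Base distribution).** The coordinates of $u$ are independent, with common density $e^{-\psi}$, mean $0$ and variance $1$. The function $\psi$ is continuously differentiable, and $I_\varphi=\mathbb E\psi'(u_1)^2<\infty$.

**Assumption 3 (Symmetric unimodal base).** $\psi$ is even, $x\psi'(x)>0$ for $x\ne0$, and $k_\varphi=\mathbb Eu_1^4<\infty$.

Gaussian and logistic bases qualify, as do Student-$t$ bases with more than four degrees of freedom.

Let $\mathcal S$ be the linear space of matrices $[m,C]$ with $C$ lower triangular (*full-rank*) or diagonal (*mean-field*). The projection $\mathsf P$ onto $\mathcal S$ keeps the free entries and sets the others to zero. Let $\Lambda=\{\lambda\in\mathcal S:C_{ii}>0\text{ for all }i\}$. Up to a constant, $\mathrm{KL}(q_\lambda,\pi)$ equals

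$$
F=f+h,\qquad f(\lambda)=\mathbb EV(\lambda\bar u),\qquad h(\lambda)=-\sum_i\log C_{ii}.
$$

Since $\mathbb E\|X\bar u\|^2=\|X\|^2$, the function $F$ is $\mu$-strongly convex. Its minimizer $\lambda_*=[m_*,C_*]\in\Lambda$ satisfies $\nabla F(\lambda_*)=0$. By Lemma 5, it is also the minimizer over the domain $\{C_{ii}\ge L^{-1/2}\}$ used by Kim et al. (2024).

For an initial point $\lambda_0\in\Lambda$, let $\Delta=\|\lambda_0-\lambda_*\|$. We seek $\mathbb E\|\lambda-\lambda_*\|^2\le\epsilon$, where $0<\epsilon\le\Delta^2$.

### 2.3 Gradient Estimator

Put $s(u)=(\psi'(u_i))_{i\le d}$. Integration by parts gives $\mathbb E[s(u)\bar u^\top]=[0,I]$, and hence $I_\varphi\ge1$ by Cauchy–Schwarz. The STL estimator

$$
g_{\mathrm{STL}}(\lambda;u)=\mathsf P\big[(\nabla V(\lambda\bar u)-C^{-\top}s(u))\,\bar u^\top\big]
$$

is therefore unbiased for $\nabla F(\lambda)$. The score residual at the optimum and the Fisher–Hyvärinen divergences are

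$$
r(u)=\nabla V(\lambda_*\bar u)-C_*^{-\top}s(u),\qquad \mathrm D_{\mathrm F}=\mathbb E\|r\|^2,\qquad \mathrm D_{\mathrm F^4}=\mathbb E\|r\|^4 .
$$

The family is *perfectly specified* if $\pi=q_{\lambda_*}$, or equivalently $r\equiv0$.

### 2.4 Quadratic Variance Condition

The bound (1) is derived from an inequality $\mathbb E\|g_{\mathrm{STL}}\|^2\le c_1\|\lambda-\lambda_*\|^2+c_2$. We need a different route, because constraining the diagonal of a triangular matrix does not control its inverse.

**Proposition 1.** *Let $d\ge3$ and $\pi=\varphi=\mathcal N(0,I)$. No such inequality holds on the full-rank domain $\{C_{ii}\ge1\}$.*

*Proof.* Take $m=0$ and $C=I+tN$, where $N$ has ones on the first subdiagonal and zeros elsewhere. Then $\|\lambda-\lambda_*\|^2=(d-1)t^2$. The location component of $g_{\mathrm{STL}}$ is $(C-C^{-\top})u$, and the $(1,d)$ entry of $C-C^{-\top}$ has modulus $|t|^{d-1}$. Thus $\mathbb E\|g_{\mathrm{STL}}\|^2\ge t^{2(d-1)}$. Let $t\to\infty$. ∎

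**Remark 1.** This contradicts Theorem 1 of Kim et al. (2024) as stated for their triangular domain. Their bound on the term $V_2$ replaces the score of $q_\lambda$ by the entropy gradient. The result of Domke et al. (2023) for symmetric scales is unaffected. We use (1) only as a benchmark.

## 3 MAIN RESULTS

### 3.1 Sign-Balanced Batches

For the full-rank family, let $n\le2d$ be the smallest power of two exceeding $d$. Keep $d$ nonconstant columns of the Sylvester–Hadamard matrix of order $n$, and call the resulting rows $\sigma_1,\dots,\sigma_n\in\{\pm1\}^d$. They satisfy $\frac1n\sum_j\bar\sigma_j\bar\sigma_j^\top=I$. For the mean-field family, let $n=2$ and $\sigma_{1,2}=\pm(1,\dots,1)$.

**Definition 1.** Take weights $w_1,\dots,w_b>0$ and seeds $x^1,\dots,x^b\in\mathbb R^d$ with nonzero coordinates. The *balanced batch* they generate is the quadrature rule

$$
\widehat{\mathbb E}\,\phi(u)=\sum_{l=1}^b\frac{w_l}{n}\sum_{j=1}^n\phi(\sigma_j\odot x^l).
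$$

Associated with it are the positive numbers $G_c=\widehat{\mathbb E}\bar u_c^2$ and $a_i=\widehat{\mathbb E}[u_i\psi'(u_i)]$, and the functions

$$
\hat f(\lambda)=\widehat{\mathbb E}V(\lambda\bar u),\qquad \hat F(\lambda)=\hat f(\lambda)-\sum_ia_i\log C_{ii}.
$$

**Key Lemma.** The batch turns STL into the gradient of a function with the same conditioning as the target.

**Lemma 1.** *Under Assumptions 1–3, every balanced batch satisfies:*

1. $\widehat{\mathbb E}\,g_{\mathrm{STL}}(\lambda;u)=\nabla\hat F(\lambda)$ *for all $\lambda\in\Lambda$.*
2. $\hat f$ *is $\mu$-strongly convex and $L$-smooth on $\mathcal S$ in the norm $\|\cdot\|_G$.*
3. $\|\nabla\hat F(\lambda_*)\|_{G^{-1}}^2\le\widehat{\mathbb E}\|r\|^2$.

*Proof.* See Appendix C.2.

Under perfect specification, the minimizer of every $\hat F$ is therefore exactly $\lambda_*$.

**Remark 2 (Arithmetic).** Computing $\nabla\hat F$ needs no triangular solve. In the full-rank case, fast Walsh–Hadamard transforms form the $n$ points of a seed and assemble their gradients in $O(d^2\log d)$ operations.

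We use two random batches.

- **Stratified batch.** Let $b=\lceil4k_\varphi\rceil$ and $w_l=1/b$. Let $Q$ be the quantile function of $|u_1|$. Draw independent $U_i\sim\mathrm{Unif}[0,1]$ and uniform signs $\varepsilon_i$, and set $x_i^l=\varepsilon_iQ((U_i+l/b)\bmod1)$.
- **Tilted batch.** Let $\tau=\mathbb E\|\bar u\|_\infty^2$. Draw one seed $x$ from the density $\varphi(x)\|\bar x\|_\infty^2/\tau$, and give it weight $\tau/\|\bar x\|_\infty^2$.

**Lemma 2.** *Both batches are unbiased: $\mathbb E\,\widehat{\mathbb E}\phi=\mathbb E_\varphi\phi$ for integrable $\phi$. Almost surely, the stratified batch has $\min_cG_c\ge1/2$ and the tilted batch has $\max_cG_c\le\tau$.*

*Proof.* See Appendix C.2.

### 3.2 Non-Asymptotic Complexity for General Targets

Let APG denote the accelerated proximal gradient method of Lemma 3, with the log-barrier handled by its proximal map. That map changes only the diagonal, has a closed form, and costs $O(d)$.

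**Algorithm 1.**

- *Phase I.* Draw one stratified batch. Run $T$ steps of APG on $\hat F$ in the norm $\|\cdot\|_G$, starting from $\lambda_0$. Call the result $\lambda^{(0)}$.
- *Phase II.* For $t=0,\dots,K-1$, draw a fresh tilted batch and put
$$
\eta_t=\frac{16}{t+16\tau},\qquad \chi_t=1+\eta_t\kappa\tau,\qquad T_t=1+\Big\lceil\sqrt{\chi_t}\log\frac{1024\chi_t}{\eta_t^2}\Big\rceil .
$$
Obtain $\lambda^{(t+1)}$ by $T_t$ steps of APG on $\hat F+\frac{\mu}{2\eta_t}\|\cdot-\lambda^{(t)}\|^2$ in the Frobenius norm, starting from $\lambda^{(t)}$.

**Theorem 1 (Accelerated BBVI with STL).** *Let Assumptions 1–3 hold.*

*(a) If $\theta=\kappa e^{-(T-1)/\sqrt\kappa}\le1$, then*

$$
\mathbb E\|\lambda^{(0)}-\lambda_*\|^2\le4\theta\Delta^2+16\,\mathrm D_{\mathrm F}/\mu^2 .
$$

*The same bound holds for any random point whose Phase I objective value is at most that of $\lambda^{(0)}$.*

*(b) Let $\nu=\mathrm D_{\mathrm F}/(\mu^2\epsilon)$ and $T=1+\lceil\sqrt\kappa\log(8\kappa\Delta^2/\epsilon)\rceil$. Take $K=0$ if $\nu\le1/32$, and $K=\lceil512\tau\nu\rceil$ otherwise. Then $\mathbb E\|\lambda^{(K)}-\lambda_*\|^2\le\epsilon$, and the number of evaluations is*

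$$
O\!\left(nk_\varphi\sqrt\kappa\,\log\frac{\kappa\Delta^2}{\epsilon}+n\tau\big(\sqrt{\kappa\nu}+\nu\big)\log(\kappa\tau\nu)\right).
$$

*For the full-rank Gaussian family, a different Phase II batch replaces $\tau$ by $2$.*

*Proof.* See Appendix C.3.

**Corollary 1.** *If $\mathrm D_{\mathrm F}\le\mu^2\epsilon/32$, then $O_\varphi(d\sqrt\kappa\log(\kappa\Delta^2/\epsilon))$ evaluations suffice for the full-rank family, and $O_\varphi(\sqrt\kappa\log(\kappa\Delta^2/\epsilon))$ suffice for the mean-field family.*

**Remark 3.** Only the stopping times $T$ and $K$ depend on $\Delta$ and $\mathrm D_{\mathrm F}$, and upper bounds on these quantities may be substituted throughout.

The factor $\tau$ is $O(\log d)$ for sub-Gaussian bases and at most $1+\sqrt{dk_\varphi}$ in general. The next method removes it, at the price of a linear dependence on $\kappa$. It replaces $C^{-\top}$ in the STL estimator by a learned matrix $B$.

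**Algorithm 2.** Put $R=2d+1$, $w(u)=R/(\|\bar u\|^2+\|s(u)\|^2/I_\varphi)$, and $B_0=0$. At step $t$, draw one sample $u$ from the probability density $\varphi/w$ and set

$$
\begin{aligned}
\rho&=\nabla V(\lambda_t\bar u)-B_ts(u),\\
\lambda_{t+1}&=\operatorname{prox}_{\gamma_th}\!\big(\lambda_t-\gamma_t\mathsf P\big[w(u)\rho\bar u^\top+[0,B_t]\big]\big),\\
B_{t+1}&=B_t+\frac{w(u)}{RI_\varphi}\,\rho\,s(u)^\top .
\end{aligned}
$$

The sampling density is a mixture of product measures, each differing from $\varphi$ in at most one coordinate.

**Theorem 2 (Single-sample complexity).** *Under Assumptions 1 and 2, there is a nonincreasing stepsize schedule for which Algorithm 2 reaches $\mathbb E\|\lambda_t-\lambda_*\|^2\le\epsilon$ within*

$$
\Big\lceil35R\kappa\log\frac{2(\Delta^2+d/L)}{\epsilon}\Big\rceil+\lceil140R\nu\rceil
$$

*evaluations.*

*Proof.* See Appendix C.4.

### 3.3 Quadratic Convergence Under Perfect Specification

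Suppose now that $\pi=q_{\lambda_*}$ and that $\psi''$ exists and is $M$-Lipschitz. Put $\alpha=\inf\psi''$, $\beta=\sup\psi''$ and $\kappa_\varphi=\beta/\alpha$. Assumption 1 forces $0<\alpha\le\beta<\infty$; see (9). These constants depend only on the base distribution.

In coordinates whitened by $C_*$, the Hessian of $\hat F$ at $\lambda_*$ is known in advance and is diagonal. It is the map $\mathcal H$ that multiplies each free entry $(i,c)$ by

$$
H_{ic}=\widehat{\mathbb E}[\psi''(u_i)\bar u_c^2]+a_i\mathbf 1\{c=i\}.
$$

**Definition 2.** A *scoring step* on the Phase I batch proposes

$$
\lambda^+=\lambda-C\,\mathcal H^{-1}\mathsf P\big[C^\top\nabla\hat F(\lambda)\big].
$$

It accepts the proposal if $\lambda^+\in\Lambda$ and $\hat F(\lambda^+)\le\hat F(\lambda)$.

This is a preconditioned STL step. It uses no second derivatives of the target.

**Theorem 3 (Quadratic convergence).** *Let Assumptions 1–3 hold, let $\psi''$ be $M$-Lipschitz, and let the family be perfectly specified. Put $\Xi=(13\beta+2M\sqrt{nb})/\alpha$ and $G_{\max}=\max_cG_c$. Run Phase I with*

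$$
T\ge1+\sqrt\kappa\,\log_+\!\big(4\kappa_\varphi\Xi^2\kappa\,G_{\max}L\Delta^2\big).
$$

*Then, almost surely, all subsequent scoring steps are accepted, and after $J$ of them*

$$
\|\lambda-\lambda_*\|^2\le\mu^{-1}\,2^{-2^J}.
$$

*Proof.* See Appendix C.5.

A change of variables computed from $d+1$ gradients removes the remaining factor $\sqrt\kappa$.

**Corollary 2.** *Under the hypotheses of Theorem 3, the full-rank parameters can be computed to squared error $\epsilon$ almost surely, with an expected number of evaluations*

$$
O_\varphi\!\left(d\Big[\log d+\log(L\Delta^2)+\log\log\frac1{\mu\epsilon}\Big]\right).
$$

*Proof.* See Appendix C.5.

**Remark 4 (Unknown specification).** Perfect specification need not be known beforehand. Scoring steps never increase $\hat F$. The run in Corollary 2 minimizes the same $\hat F$ up to a constant, provided it uses the same batch. One can run it alongside Phase I and keep the point with the smaller objective value. Theorem 1(a) then remains valid for every target.

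### 3.4 Can the landing be faster?

Under perfect specification, at most logarithmic factors remain to be gained.

**Theorem 4 (Lower bound).** *Let $d\ge2$ and $k=\lfloor d/2\rfloor$. Let Assumption 2 hold with $0<\alpha\le\psi''\le\beta$. There is a distribution over perfectly specified full-rank targets, each with $\mu=\alpha/3$, $L=3\beta$ and $\Delta^2=k$ from $\lambda_0=[0,I]$, with the following property. Every randomized algorithm making $N$ evaluations in expectation returns a point $\lambda$ with*

$$
\mathbb E\|\lambda-\lambda_*\|^2\ge k-2N .
$$

*Proof.* See Appendix C.6.

## 4 DISCUSSIONS

**Limitations.** Our bounds concern the algorithms above, not SGD with independent STL samples. Under misspecification, we do not know whether the product $d\sqrt\kappa$ or the middle term $d\sqrt{\kappa\nu}$ is necessary. If perfect specification is known beforehand, special-purpose methods are also available; for example, $d+1$ gradients determine a Gaussian target. Such methods need not find $\lambda_*$ for other targets, whereas the method of Remark 4 followed by Phase II does.

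**Conclusions.** With balanced samples, the STL control variate amounts to reweighting the entropy so that a finite-sample objective has nearly the right minimizer. The mean squared error of that minimizer is $O(\mathrm D_{\mathrm F}/\mu^2)$. A good variational fit therefore permits acceleration, and an exact fit permits quadratic convergence.

## A OVERVIEW OF THEOREMS

The table gives full-rank evaluation counts for a fixed base distribution.

| Result | Setting | Evaluations | Proof |
|---|---|---|---|
| Theorem 1 | General target, symmetric unimodal base | $\widetilde O(d\sqrt\kappa+d\tau(\sqrt{\kappa\nu}+\nu))$ | C.3 |
| Theorem 2 | General target, general base | $O(d\kappa\log(1/\epsilon)+d\nu)$ | C.4 |
| Theorem 3, Corollary 2 | Perfect specification, Lipschitz $\psi''$ | $\widetilde O(d)$ burn-in, then $O(d\log\log(1/\epsilon))$ | C.5 |
| Theorem 4 | Perfect specification, any algorithm | $\Omega(d)$ | C.6 |

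## B RELATED WORKS

**Complexity of BBVI.** Domke et al. (2023) prove $O(d\kappa^2\log(1/\epsilon))$ for STL with Gaussian targets and symmetric scales. Kim et al. (2025) reduce the dimension dependence of mean-field BBVI to a factor like our $\tau$, with a $\kappa^2$ dependence. Kim et al. (2026) use sampled Hessians and retain a $\kappa^2\log(1/\epsilon)$ term. Lai and Chen (2026) use Hessians to replace $\kappa$ by an affine-invariant condition number for the Gaussian family. Corollary 2 uses a finite-difference version of their inverse-Hessian initialization.

**Acceleration results of Park et al. (2026).** This is the closest work. They show that curvature bounds alone can force $\kappa^{1-o(1)}$ evaluations at a fixed objective accuracy. For the Gaussian family and an $L_H$-Lipschitz Hessian, they reach objective gap $\mu\epsilon/2$, and hence squared parameter error $\epsilon$, with $\widetilde O(d\sqrt\kappa+L_H^2d^3/(\mu^4\epsilon))$ evaluations. In particular, the $d\sqrt\kappa\log(1/\epsilon)$ rate for Gaussian targets is theirs. Our results differ as follows.

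1. Under perfect specification, Corollary 2 removes the factor $\sqrt\kappa$ and replaces $\log(1/\epsilon)$ by $\log\log(1/\epsilon)$.
2. Our results cover non-Gaussian families.
3. Theorem 1 allows $L_H=\infty$. When $L_H$ is finite, our term $d\nu$ is at most their second term. Indeed, Gaussian stationarity makes $r$ the residual of the best affine approximation to $\nabla V$ in $L^2(q_{\lambda_*})$. Taylor's theorem and $C_*C_*^\top\preceq I/\mu$ then give $\mathrm D_{\mathrm F}\le\frac14L_H^2\mathbb E\|C_*u\|^4\le\frac34L_H^2d^2/\mu^2$.
4. Their bound has no middle term and controls the objective gap. It can therefore be the stronger one for misspecified targets with small $L_H$.

**Origins of the techniques.** Hadamard sign designs (Plackett and Burman, 1946), stratification, and spherical–radial rules (Genz and Monahan, 1998) are classical. Duersch (2024) uses sign-based quadrature in variational inference. Giordano et al. (2024) and Burroni et al. (2023) optimize fixed-sample objectives. Salimans and Knowles (2013) obtain exact recovery in exponential families by reusing samples. The transfer of curvature from $V$ to $f$ and the proximal treatment of the entropy follow Domke (2020).

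Phase II is an inexact stochastic proximal point method (Asi and Duchi, 2019; Khaled and Jin, 2023). Algorithm 2 combines a learned control variate (Geffner and Domke, 2020), importance sampling (Needell et al., 2016), and a SAGA-type Lyapunov function (Defazio et al., 2014). The scoring step combines the relative gradient (Cardoso and Laheld, 1996) with the classical quadratic convergence of Gauss–Newton methods at zero residual.

## C PROOFS

### C.1 Auxiliary Lemmas

Assumption 1 implies the standard cocoercivity inequality

$$
\|\nabla V(z)-\nabla V(z')\|^2\le L\langle\nabla V(z)-\nabla V(z'),z-z'\rangle. \tag{2}
$$

**Lemma 3 (APG).** *On a finite-dimensional inner product space, let $\phi_1$ be $\mu_0$-strongly convex and $L_0$-smooth, and let $\phi_2$ be proper, closed and convex. Let $x^\circ$ minimize $\phi=\phi_1+\phi_2$. Put $\chi=L_0/\mu_0$ and $\mathcal M(y)=\operatorname{prox}_{\phi_2/L_0}(y-\nabla\phi_1(y)/L_0)$. Define*

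$$
x_1=y_1=\mathcal M(x_0),\qquad x_{t+1}=\mathcal M(y_t),\qquad y_{t+1}=x_{t+1}+\tfrac{\sqrt\chi-1}{\sqrt\chi+1}(x_{t+1}-x_t).
$$

*Every $x$ with $\phi(x)\le\phi(x_T)$ satisfies $\|x-x^\circ\|^2\le\chi e^{-(T-1)/\sqrt\chi}\|x_0-x^\circ\|^2$.*

*Proof.* Theorems 10.42 and 10.16 of Beck (2017) give, respectively,

$$
\begin{aligned}
\phi(x_T)-\phi(x^\circ)&\le(1-\chi^{-1/2})^{T-1}\big(\phi(x_1)-\phi(x^\circ)+\tfrac{\mu_0}2\|x_1-x^\circ\|^2\big),\\
\phi(x_1)-\phi(x^\circ)&\le\tfrac{L_0}2\big(\|x_0-x^\circ\|^2-\|x_1-x^\circ\|^2\big).
\end{aligned}
$$

Combine these with $\frac{\mu_0}2\|x-x^\circ\|^2\le\phi(x)-\phi(x^\circ)$. ∎

**Lemma 4.** *Let $t_0\ge2$ and $A\ge0$. Suppose $x_0\le A/t_0$ and $x_{t+1}\le(1-\frac2{t+t_0})x_t+\frac A{(t+t_0)^2}$. Then $x_t\le A/(t+t_0)$.*

*Proof.* Use induction and $(y-1)/y^2\le1/(y+1)$ with $y=t+t_0$. ∎

**Lemma 5.** *Under Assumptions 1 and 2, $(C_*)_{ii}\ge L^{-1/2}$ and $\mathbb E\|\nabla V(\lambda_*\bar u)\|^2\le Ld$.*

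*Proof.* Let $z=\lambda_*\bar u$, let $c_i$ be column $i$ of $C_*$, and let $g_i=\mathbb E[u_i\nabla V(z)]$. Stationarity gives $\mathbb E\nabla V(z)=0$ and $(g_i)_i=1/(C_*)_{ii}$. It also says that $g_i$ vanishes at the other free positions of column $i$. Hence $\langle g_i,c_i\rangle=1$.

Since $z-c_iu_i$ is independent of $u_i$, Cauchy–Schwarz and (2) give

$$
(C_*)_{ii}^{-2}\le\|g_i\|^2\le\mathbb E\|\nabla V(z)-\nabla V(z-c_iu_i)\|^2\le L\langle g_i,c_i\rangle=L.
$$

Since $\nabla V(z)$ is centered, (2) also gives

$$
\mathbb E\|\nabla V(z)\|^2\le\mathbb E\|\nabla V(z)-\nabla V(m_*)\|^2\le L\sum_i\langle g_i,c_i\rangle=Ld.\qquad∎
$$

### C.2 Balanced Batches

**Proof of Lemma 1.** In either family, two distinct free positions $(i,c)$ and $(i,c')$ satisfy $\sum_j\bar\sigma_{jc}\bar\sigma_{jc'}=0$. Thus, for $X\in\mathcal S$, a free position $(i,c)$, and any even function $\omega$,

$$
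\widehat{\mathbb E}[\omega(u_i)(X\bar u)_i\bar u_c]=X_{ic}\,\widehat{\mathbb E}[\omega(u_i)\bar u_c^2]. \tag{3}
$$

Take $\omega=1$, multiply by $X_{ic}$, and sum over the free positions. This gives

$$
\widehat{\mathbb E}\|X\bar u\|^2=\|X\|_G^2. \tag{4}
$$

*Part 1.* The function $\psi'$ is odd. In the full-rank case, it follows that $\widehat{\mathbb E}[s(u)\bar u^\top]=[0,\operatorname{diag}(a)]$. The matrix $C^{-\top}\operatorname{diag}(a)$ is upper triangular, so

$$
\mathsf P\,\widehat{\mathbb E}[C^{-\top}s(u)\bar u^\top]=[0,\operatorname{diag}(a_i/C_{ii})]. \tag{5}
$$

In the mean-field case, $C$ is diagonal and $\mathsf P$ retains only the positions $(i,0)$ and $(i,i)$. Their values are $0$ and $a_i/C_{ii}$, so (5) holds again. Since $\nabla\hat f=\mathsf P\,\widehat{\mathbb E}[\nabla V(\lambda\bar u)\bar u^\top]$, Part 1 follows.

*Part 2.* Apply the quadratic lower and upper bounds for $V$ at each batch point, and use (4):

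$$
\tfrac\mu2\|X\|_G^2\le\hat f(\lambda+X)-\hat f(\lambda)-\langle\nabla\hat f(\lambda),X\rangle\le\tfrac L2\|X\|_G^2 .
$$

*Part 3.* For any vector field $v$ and $X\in\mathcal S$, Cauchy–Schwarz and (4) give $\widehat{\mathbb E}\langle v,X\bar u\rangle\le(\widehat{\mathbb E}\|v\|^2)^{1/2}\|X\|_G$. By duality,

$$
\|\mathsf P\,\widehat{\mathbb E}[v\bar u^\top]\|_{G^{-1}}^2\le\widehat{\mathbb E}\|v\|^2. \tag{6}
$$

Take $v=r$ and use Part 1. ∎

**Proof of Lemma 2.** The law $\varphi$ is invariant under sign flips. Each stratified seed has law $\varphi$, and the tilted weight is the likelihood ratio. Both batches are therefore unbiased. For the tilted batch, $G_c=\tau\bar x_c^2/\|\bar x\|_\infty^2\le\tau$.

For the stratified batch, $G_0=1$. For $i\ge1$, each interval $[l/b,(l+1)/b)$ with $0\le l<b$ contains exactly one of the $b$ arguments of $Q$. Monotonicity of $Q$ and Cauchy–Schwarz give

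$$
G_i\ge\frac1b\sum_{l=1}^{b-1}Q(l/b)^2\ge\int_0^{1-1/b}Q^2=1-\int_{1-1/b}^1Q^2\ge1-\sqrt{k_\varphi/b}\ge\tfrac12.\qquad∎
$$

### C.3 Complexity of the Accelerated Method

**Proof of Theorem 1(a).** Let $\hat\lambda$ minimize $\hat F$. Strong convexity and Lemma 1 give

$$
\|\hat\lambda-\lambda_*\|_G\le\mu^{-1}\|\nabla\hat F(\lambda_*)\|_{G^{-1}}\le\mu^{-1}(\widehat{\mathbb E}\|r\|^2)^{1/2}.
$$

If $\hat F(\lambda)\le\hat F(\lambda^{(0)})$, Lemma 3 gives $\|\lambda-\hat\lambda\|_G\le\sqrt\theta\|\lambda_0-\hat\lambda\|_G$. By the triangle inequality and $\theta\le1$,

$$
\|\lambda-\lambda_*\|_G\le\sqrt\theta\,\|\lambda_0-\lambda_*\|_G+2\mu^{-1}(\widehat{\mathbb E}\|r\|^2)^{1/2}.
$$

Square this and use $\|\cdot\|^2\le2\|\cdot\|_G^2$. The claim follows on taking expectations, because $\mathbb EG_c=1$ and $\mathbb E\widehat{\mathbb E}\|r\|^2=\mathrm D_{\mathrm F}$. ∎

**Proof of Theorem 1(b).** By part (a), Phase I has mean squared error at most $\epsilon/2+16\mathrm D_{\mathrm F}/\mu^2$. If $\nu\le1/32$, we are done. Otherwise, this error is at most $32\mathrm D_{\mathrm F}/\mu^2$.

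*An exact proximal step.* Condition on $\lambda^{(t)}$. Write $\eta=\eta_t$ and $\gamma=\eta/\mu$, so that $\eta\le1$ and $\eta G_c\le1$. Let $\lambda^+$ solve the subproblem exactly, and put

$$
X=\lambda^{(t)}-\lambda_*,\qquad X^+=\lambda^+-\lambda_*,\qquad \xi=\nabla\hat F(\lambda_*),\qquad W=X-\gamma\xi.
$$

Lemmas 1 and 2 give $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\tau\mathbb E\|\xi\|_{G^{-1}}^2\le\tau\mathrm D_{\mathrm F}$.

The optimality condition is $X^+=X-\gamma\nabla\hat F(\lambda^+)$. Strong convexity gives $\langle\nabla\hat F(\lambda^+)-\xi,X^+\rangle\ge\mu\|X^+\|_G^2$. Together they imply $\|X^+\|_{1+\eta G}^2\le\langle W,X^+\rangle$. By Cauchy–Schwarz and $1/(1+x)\le1-x/2$ on $[0,1]$,

$$
\|X^+\|^2\le\|X^+\|_{1+\eta G}^2\le\|W\|_{(1+\eta G)^{-1}}^2\le\|W\|^2-\tfrac\eta2\|W\|_G^2.
$$

Moreover, $\|W\|_G^2\ge\frac12\|X\|_G^2-\gamma^2\|\xi\|_G^2$ and $\eta\|\xi\|_G^2\le\|\xi\|^2$. Taking expectations yields

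$$
\mathbb E\|X^+\|^2\le(1-\eta/4)\|X\|^2+\tfrac32\gamma^2\tau\mathrm D_{\mathrm F}. \tag{7}
$$

*The inexact step.* The smooth part of the subproblem is $(\mu/\eta)$-strongly convex and $(\mu/\eta+L\tau)$-smooth. The ratio of these constants is $\chi_t$. With $\delta=\eta/32$, Lemma 3 gives $\|\lambda^{(t+1)}-\lambda^+\|\le\delta(\|X\|+\|X^+\|)$. By the triangle inequality and Cauchy–Schwarz,

$$
\|\lambda^{(t+1)}-\lambda_*\|^2\le(1+2\delta)\big((1+\delta)\|X^+\|^2+\delta\|X\|^2\big).
$$

Insert (7). The coefficient of $\|X\|^2$ is at most $(1+\eta/16)(1-3\eta/16)\le1-\eta/8$. Also, $\frac32(1+2\delta)(1+\delta)\le2$. Thus $x_t=\mathbb E\|\lambda^{(t)}-\lambda_*\|^2$ satisfies

$$
x_{t+1}\le\Big(1-\frac2{t+16\tau}\Big)x_t+\frac{512\tau\mathrm D_{\mathrm F}/\mu^2}{(t+16\tau)^2}.
$$

Since $x_0\le32\mathrm D_{\mathrm F}/\mu^2$, Lemma 4 gives $x_K\le512\tau\mathrm D_{\mathrm F}/(\mu^2K)\le\epsilon$.

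*Cost.* Phase I uses $nbT$ evaluations, and Phase II uses $n\sum_tT_t$. For $t<K$, we have $\chi_t\le2\kappa$ and $1/\eta_t\le K+\tau$. Furthermore,

$$
\sum_{t<K}\sqrt{\chi_t}\le K+4\sqrt{\kappa\tau}\sum_{t<K}(t+1)^{-1/2}\le K+8\sqrt{\kappa\tau K}.
$$

Substituting $K=O(\tau\nu)$ gives the stated count.

*The full-rank Gaussian family.* Let $\mathcal O$ be a Haar orthogonal matrix. Independently, draw $p$ from the chi-squared law with $d$ degrees of freedom, reweighted by $(1+p/d)/2$. Use the points $\sqrt{p/d}\,\mathcal O\sigma_j$, each with weight $w/n$, where $w=2/(1+p/d)$.

This batch is unbiased by rotational invariance. It satisfies $\widehat{\mathbb E}\bar u\bar u^\top=\operatorname{diag}(G)$ with $G_0=w\le2$ and $G_i=wp/d\le2$. Since $s(u)=u$, identities (4) and (5) hold with $a_i=G_i$. These two identities are all that Lemma 1 needs, so the argument above applies with $\tau=2$. ∎

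### C.4 Complexity of the Single-Sample Method

**Proof of Theorem 2.** Condition on the current iterate and drop the index $t$. Put $B_*=C_*^{-\top}$, $X=\lambda-\lambda_*$, and

$$
p=I_\varphi\|B-B_*\|^2,\qquad \zeta=\langle\nabla f(\lambda)-\nabla f(\lambda_*),X\rangle\ge\mu\|X\|^2.
$$

Write $\rho=\delta+r-v$, where $\delta=\nabla V(\lambda\bar u)-\nabla V(\lambda_*\bar u)$ and $v=(B-B_*)s(u)$. Then $\mathbb E_\varphi\|\delta\|^2\le L\zeta$ by (2), and $\mathbb E_\varphi\|v\|^2=p$. The sampling rule gives

$$
\mathbb E[w\phi]=\mathbb E_\varphi\phi,\qquad w\|\bar u\|^2\le R,\qquad w\|s\|^2\le RI_\varphi .
$$

*The control variate.* Expanding the update of $B$ gives

$$
\begin{aligned}
\mathbb Ep^+&\le p+\tfrac1R\mathbb E_\varphi\big[2\langle\rho,v\rangle+\|\rho\|^2\big]
=p+\tfrac1R\big(\mathbb E_\varphi\|\delta+r\|^2-p\big)\\
&\le(1-\tfrac1R)p+\tfrac2R(L\zeta+\mathrm D_{\mathrm F}).
\end{aligned}
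$$

*The parameters.* The direction $g=\mathsf P[w\rho\bar u^\top+[0,B]]$ has mean $\nabla f(\lambda)$. Stationarity gives $\nabla f(\lambda_*)=\mathsf P[0,B_*]$. Using $I_\varphi\ge1$ and $R\ge3$,

$$
\mathbb E\|g-\nabla f(\lambda_*)\|^2\le2R\,\mathbb E_\varphi\|\rho\|^2+2p\le7R(L\zeta+\mathrm D_{\mathrm F}+p).
$$

The proximal map is nonexpansive and sends $\lambda_*-\gamma\nabla f(\lambda_*)$ to $\lambda_*$. Therefore

$$
\mathbb E\|X^+\|^2\le\|X\|^2-2\gamma\zeta+7R\gamma^2(L\zeta+\mathrm D_{\mathrm F}+p).
$$

*Combining the bounds.* Let $Z_t=\|X_t\|^2+14R^2\gamma_t^2p_t$. For nonincreasing stepsizes at most $1/(35RL)$,

$$
\begin{aligned}
\mathbb EZ^+&\le\|X\|^2-\gamma(2-35RL\gamma)\zeta+\big(1-\tfrac1{2R}\big)14R^2\gamma^2p+35R\gamma^2\mathrm D_{\mathrm F}\\
&\le(1-\gamma\mu)Z+35R\gamma^2\mathrm D_{\mathrm F}.
\end{aligned} \tag{8}
$$

First use $\gamma=1/(35RL)$. The fixed point of (8) is then $Z_\infty=\mathrm D_{\mathrm F}/(\mu L)$. By Lemma 5,

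$$
p_0=\mathbb E_\varphi\|B_*s\|^2\le2Ld+2\mathrm D_{\mathrm F},
$$

so $Z_0\le\Delta^2+d/L+Z_\infty$. After $T_0=\lceil35R\kappa\log(2(\Delta^2+d/L)/\epsilon)\rceil$ steps, we have $\mathbb EZ_{T_0}\le\epsilon/2+Z_\infty$.

If $Z_\infty\le\epsilon/2$, stop. Otherwise $\mathbb EZ_{T_0}\le2Z_\infty$, and we continue with $\gamma_{T_0+t}=2/(\mu(t+70R\kappa))$. Lemma 4 applies to (8) with $t_0=70R\kappa$ and $A=140R\mathrm D_{\mathrm F}/\mu^2$. Hence $\lceil140R\nu\rceil$ further steps suffice. ∎

### C.5 Quadratic Convergence

**Proof of Theorem 3.** Up to a constant, $V(z)=\sum_i\psi([C_*^{-1}(z-m_*)]_i)$. At $z=m_*+C_*(x,\dots,x)^\top$, its Hessian is $\psi''(x)(C_*C_*^\top)^{-1}$. Assumption 1, $\psi'(0)=0$, and $\mathbb E[u_1\psi'(u_1)]=1$ therefore give

$$
\mu\|C_*\|_{\rm op}^2\le\alpha\le1\le\beta\le L/\|C_*^{-1}\|_{\rm op}^2. \tag{9}
$$

We also have $a_i\le\beta G_i$, and hence $\alpha G_c\le H_{ic}\le2\beta G_c$. Thus, for $X\in\mathcal S$,

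$$
\|\mathcal HX\|_{G^{-1}}\le2\beta\|X\|_G,\qquad\|\mathcal H^{-1}X\|_G\le\alpha^{-1}\|X\|_{G^{-1}}. \tag{10}
$$

In both weighted norms, $\mathsf P$ is nonexpansive, and left multiplication by a matrix increases the norm by at most its operator norm.

*Relative coordinates.* Put $Y=C_*^{-1}(\lambda-\lambda_*)=[y,A]\in\mathcal S$ and $\varrho=\|Y\|_G$. Then $C=C_*(I+A)$. Up to a constant, $\hat F(\lambda)$ equals

$$
\Phi(Y)=\widehat{\mathbb E}\sum_i\psi\big(u_i+(Y\bar u)_i\big)-\sum_ia_i\log(1+A_{ii}).
$$

For $X\in\mathcal S$, the chain rule gives $\langle\nabla\hat F(\lambda),CX\rangle=\langle\nabla\Phi(Y),(I+A)X\rangle$. The scoring proposal is therefore

$$
Y^+=Y-(I+A)\mathcal H^{-1}\mathsf P\big[(I+A)^\top\nabla\Phi(Y)\big]. \tag{11}
$$

Suppose that

$$
\Xi\varrho\le\frac1{2\sqrt{\kappa_\varphi}}. \tag{12}
$$

Since $G_c\ge1/2$ and $\Xi\ge13$, we have $\|A\|_{\rm op}\le\sqrt2\varrho\le1/2$.

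*Expanding the gradient.* Write

$$
\psi'\big(u_i+(Y\bar u)_i\big)=\psi'(u_i)+\psi''(u_i)(Y\bar u)_i+v_i(u).
$$

Then $|v_i|\le\frac M2(Y\bar u)_i^2$, so $\|v\|\le\frac M2\|Y\bar u\|^2$. Use (5) with $C=I$, identity (3) with $\omega=\psi''$, and $\frac1{1+x}=1-x+\frac{x^2}{1+x}$. They give

$$
\nabla\Phi(Y)=\mathcal HY+\mathcal R,\qquad
\mathcal R=\mathsf P\,\widehat{\mathbb E}[v\bar u^\top]-\Big[0,\operatorname{diag}\Big(\frac{a_iA_{ii}^2}{1+A_{ii}}\Big)\Big].
$$

Each batch point has weight $1/(nb)$, so (4) implies $\|Y\bar u\|^2\le nb\varrho^2$ on the batch. By (6), the first part of $\mathcal R$ has $G^{-1}$-norm at most $\frac M2\sqrt{nb}\,\varrho^2$. The squared $G^{-1}$-norm of the second part is at most $4\beta^2\sum_iG_iA_{ii}^4\le8\beta^2\varrho^4$. Hence

$$
\|\mathcal R\|_{G^{-1}}\le\big(3\beta+\tfrac M2\sqrt{nb}\big)\varrho^2.
$$

*One step.* Substituting the expansion into (11) yields

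$$
Y^+=-AY-(I+A)\mathcal H^{-1}\mathsf P\big[A^\top\mathcal HY+(I+A)^\top\mathcal R\big].
$$

By (10),

$$
\|Y^+\|_G\le\Big(\sqrt2+\frac3{2\alpha}\Big[2\sqrt2\beta+\frac32\Big(3\beta+\frac M2\sqrt{nb}\Big)\Big]\Big)\varrho^2\le\Xi\varrho^2. \tag{13}
$$

In particular, $Y^+$ also satisfies (12). Thus $|A_{ii}^+|\le1/2$, and $\lambda^+\in\Lambda$.

*Acceptance.* We have $\nabla\Phi(0)=0$, and $0\le x-\log(1+x)\le x^2$ for $|x|\le1/2$. On the region (12), it follows that

$$
\tfrac\alpha2\|Y\|_G^2\le\Phi(Y)-\Phi(0)\le\tfrac32\beta\|Y\|_G^2.
$$

Consequently,

$$
\Phi(Y^+)-\Phi(0)\le\tfrac32\beta\,\Xi^2\varrho^4\le\tfrac38\alpha\varrho^2\le\Phi(Y)-\Phi(0),
$$

and the step is accepted.

*Entering the region.* By Lemma 1, $\lambda_*$ minimizes $\hat F$. Lemma 3 and (9) show that Phase I ends with

$$
\varrho^2\le L\kappa e^{-(T-1)/\sqrt\kappa}G_{\max}\Delta^2 .
$$

The choice of $T$ gives (12). By (13), $\Xi\varrho\le2^{-2^J}$ after $J$ scoring steps. Finally, (9) gives $\|\lambda-\lambda_*\|^2\le2\varrho^2/\mu\le\mu^{-1}2^{-2^J}$. ∎

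**Proof of Corollary 2.** Every Hessian of $V$ has the form $C_*^{-\top}\operatorname{diag}(\psi''(\cdot))C_*^{-1}$. Hence any two are within a factor $\kappa_\varphi$ in the Loewner order. By (9), $\nabla^2V$ is $ML^{3/2}$-Lipschitz in operator norm.

Take forward differences of $\nabla V$ at $m_0$ in the $d$ coordinate directions, with increment $t=\mu/(\sqrt d\,(1+M)L^{3/2})$. Let $\hat H$ be the symmetric part of the resulting matrix. This uses $d+1$ evaluations, and

$$
\|\hat H-\nabla^2V(m_0)\|_{\rm op}\le\tfrac12t\sqrt d\,ML^{3/2}\le\mu/2.
$$

Thus $\frac12\nabla^2V(m_0)\preceq\hat H\preceq\frac32\nabla^2V(m_0)$.

Let $\Gamma$ be the lower Cholesky factor of $\hat H^{-1}$, and put $\tilde V(z)=V(\Gamma z)$. Since $\Gamma^\top\hat H\Gamma=I$,

$$
\frac2{3\kappa_\varphi}I\preceq\nabla^2\tilde V\preceq2\kappa_\varphi I .
$$

The new target is perfectly specified, with optimum $\Gamma^{-1}\lambda_*\in\Lambda$. The starting point $\Gamma^{-1}\lambda_0$ has squared distance at most $\frac32L\Delta^2$ from it.

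Apply Theorem 3 to $\tilde V$, whose condition number is at most $3\kappa_\varphi^2$, and multiply the output by $\Gamma$. Since $\|\Gamma\|_{\rm op}^2\le2/\mu$, the squared error is at most $3\kappa_\varphi\mu^{-1}2^{-2^J}$. Hence $J=O_\varphi(\log\log(1/(\mu\epsilon)))$ suffices.

We have $\Xi^2=O_\varphi(d)$ and $\mathbb EG_{\max}\le\sum_c\mathbb EG_c=d+1$. By Jensen's inequality, the smallest admissible $T$ has expectation $O_\varphi(\log d+\log(L\Delta^2))$. Each step uses $O(nb)=O_\varphi(d)$ evaluations. ∎

### C.6 Lower Bound

**Proof of Theorem 4.** Let $\mathcal O$ be a Haar orthogonal $k\times k$ matrix. Take $\pi=q_{\lambda_*}$ with

$$
m_*=0,\qquad C_*=\begin{pmatrix}I&0\\ \mathcal O&I\end{pmatrix},
$$

and append a diagonal entry $1$ if $d$ is odd. The squared singular values of $C_*$ lie in $\{1,(3\pm\sqrt5)/2\}\subset[1/3,3]$. This gives the stated $\mu$ and $L$. Also, $\Delta^2=\|\mathcal O\|^2=k$.

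Split the first $2k$ coordinates of a query into blocks $z_1,z_2$. The value and gradient of $V$ are determined by the query and the two products

$$
\mathcal Oz_1\qquad\text{and}\qquad\mathcal O^\top s(z_2-\mathcal Oz_1).
$$

Reveal both products to the algorithm, and fix its internal randomness.

We claim that after $t$ evaluations, $\mathcal O$ is known on a subspace $S$ of dimension at most $2t$, and its restriction to $S^\perp$ is conditionally a uniform isometry onto $(\mathcal OS)^\perp$. This follows by induction over the products. Each product either is already determined or reveals the image or preimage of one unit vector chosen from the past. By Haar invariance, conditioning on that information leaves a uniform isometry between the orthogonal complements.

The event that the algorithm stops at time $t$ is determined by the revealed products, so the claim also holds when it stops. The unrevealed part of $\mathcal O$ has conditional mean zero and squared Frobenius norm $\dim S^\perp\ge k-2t$. Any estimate of $\mathcal O$ therefore has conditional mean squared error at least $k-2t$. Taking expectations proves the theorem. ∎
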